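\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\CC}{\textup{\textbf{(C)}}}
\newcommand{\DD}{\textup{\textbf{(D)}}}
\newcommand{\Dt}[1]{\textup{\textbf{(D$_{#1}$)}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{LOCALIZED NORMS AND CRITERIA FOR GENERAL PRODUCTS OF MATRICES TO CONVERGE TO ZERO}
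\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neumann and Schneider showed that all general products from a sequence of matrices converge to $0$ if, in some matrix norm, the excesses of the norms over $1$ have a finite sum and their shortfalls from $1$ have an infinite sum. We keep the first hypothesis and replace the second by a family of weaker conditions depending on a radius. For every real or complex matrix norm, any positive radius gives a sufficient condition and radius zero gives a necessary one. For real polyhedral norms the condition of radius zero is necessary and sufficient, and no other real operator norm has this property. We deduce a necessary and sufficient condition for the weak ergodicity of all general products from an arbitrary sequence of $n\times n$ stochastic matrices. We also show that this kind of weak ergodicity is undecidable.
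\end{abstract}

\section{Introduction}

A general product from a sequence $A_1,A_2,\ldots$ of $n\times n$ matrices is one in which the factors may be rearranged freely at every stage. Such products of stochastic matrices appear in Seneta \cite[Section 4.6]{Sen}. For real or complex matrices, Neumann and Schneider \cite[Theorem 3.2]{NS} proved that all general products converge to $0$ if some matrix norm $\mu$ satisfies
\[
\CC\ \ \sum_i \max(\mu(A_i)-1,0)<\infty,
\qquad
\DD\ \ \sum_i \max(1-\mu(A_i),0)=\infty .
\]
Condition \DD\ is not necessary, even if the norm may be chosen freely. Our main result replaces it by a weaker series condition. Under \CC, the new condition is sufficient for every matrix norm, and for real polyhedral norms it is necessary as well. The polyhedral case includes every finite inhomogeneous Markov chain.

The exact criteria known to us concern other questions. For stochastic matrices multiplied in one fixed order, Hajnal \cite{Haj} characterizes weak ergodicity by grouping the factors into blocks. In that setting the absolute infinite flow property of Touri and Nedi\'c \cite{TN} is necessary; it is sufficient for doubly stochastic matrices but not in general. See also Bolouki and Malham\'e \cite{BM}. For products with repetitions from a finite set of matrices that are nonexpansive in a polyhedral norm, Lagarias and Wang \cite{LW} and Chevalier, Hendrickx and Jungers \cite{CHJ} reduce convergence to finitely many periodic products. The recent sufficient condition of Bouthat et al.\ \cite[Theorem 3.5]{BDMM} for doubly stochastic matrices is \DD\ for the Euclidean norm on the vectors of sum zero. We know of no earlier series criterion that is necessary and sufficient for general products.

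The paper is arranged as follows. In Section 2 we introduce the semigroup $\cS$ of limits of products of late terms of the sequence. The number $\mu(A)$ is a maximum of linear functionals of $A$, and we localize it by keeping only the functionals within distance $\theta$ of a set attached to an idempotent of $\cS$. We also prove an estimate for almost norm preserving products which does not depend on the number of factors.

Section 3 contains the main theorem. The localized norms give conditions \Dt{\theta}, of which \Dt{2} is \DD. Under \CC, we show that \Dt{\theta} is sufficient for every positive $\theta$ and that \Dt{0} is necessary.

In Section 4 we close the gap between these two statements for real polyhedral norms, and we give cases in which the criterion is a single series. We show that the gap persists for every other real operator norm.

In Section 5 we express the criterion for stochastic matrices through flows between sets of states. The criterion requires information about $\cS$, which can be hard to obtain. Some such difficulty is unavoidable, since we prove that the property being characterized is undecidable.

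\section{The Tail Semigroup and Localized Norms}

Let $\F$ be $\R$ or $\C$, and let $\mu$ be a matrix norm, that is, a submultiplicative norm on $\F^{n,n}$. Fix a norm $\|\cdot\|$ on $\F^n$ whose operator norm is at most $\mu$; one choice is $\|x\|=\mu(xz^T)$ with $z\neq0$ fixed. The same symbol denotes the operator norm and the dual norm on row vectors. In this section $A_1,A_2,\ldots$ is a sequence in $\F^{n,n}$ satisfying \CC.

\begin{defin}[\cite{NS}]
Let $B_1,B_2,\ldots$ be a rearrangement of the sequence and let $p\ge0$. For each $r\geq1$, let $C_{p,r}$ be the product of $B_{p+1},\ldots,B_{p+r}$ in some order, which may depend on $r$. We say that \emph{all general products converge to $0$} if $C_{p,r}\to0$ as $r\to\infty$ for all these choices.
\end{defin}

A \emph{word} is a finite sequence $w=(i_1,\ldots,i_s)$ of \emph{distinct} positive integers, called its letters. We put $A_w=A_{i_1}\cdots A_{i_s}$, the empty word giving $I$. A \emph{segment} of $w$ is a nonempty run of adjacent letters. Words are \emph{disjoint} if no two of them share a letter.

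\begin{lemma}\label{words}
Some sequence of general products fails to converge to $0$ if and only if there are $\gamma>0$, an integer $N$ and words $w_1,w_2,\ldots$ such that $w_k$ contains the letters $N,\ldots,N+k$ and $\|A_{w_k}\|\ge\gamma$.
\end{lemma}

\begin{proof}
Every letter, with $p$ exceptions, occurs in $C_{p,r}$ for all large $r$. So if $C_{p,r}\not\to0$, a subsequence provides the words.

Conversely, pass to a subsequence of the words in which the same letters below $N$ occur and the sets of letters strictly increase. List first the $p$ positive integers that never occur, then the letters of the first word, then the new letters of the second, and so on. For this rearrangement the $A_{w_k}$ form a subsequence of a sequence $C_{p,r}$.
\end{proof}

\begin{defin}
Let $\cS_N$ be the closure of the set of all $A_w$ with every letter of $w$ at least $N$. The \emph{tail semigroup} is $\cS=\bigcap_N\cS_N$. The set of its nonzero idempotents is denoted by $\cE$. A family $E_1,\ldots,E_m\in\cE$, $m\geq 1$, is \emph{linked} if there are disjoint, possibly empty, words $v_1,\ldots,v_{m-1}$ with
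\begin{equation}\label{link}
E_1A_{v_1}E_2\cdots A_{v_{m-1}}E_m\neq0 .
\end{equation}
\end{defin}

Idempotent limits of tail products are a familiar tool when the order of the factors is fixed; see \cite{HM}. What is special to general products is that members of $\cS$ can be inserted anywhere.

\begin{lemma}\label{semi}
\textup{(i)} Let $v_1,\ldots,v_m$ be disjoint words and let $X_0,\ldots,X_m\in\cS$. Then $X_0A_{v_1}X_1\cdots A_{v_m}X_m$ is a limit of products $A_w$ over words $w=u_0v_1u_1\cdots v_mu_m$ in which the letters of the $u_j$ are as large as we please.

\textup{(ii)} The set $\cS$ is a compact semigroup containing $I$ and all accumulation points of $(A_i)$, and $\|X\|\le1$ for $X\in\cS$. Every neighborhood of $\cS$ contains $\cS_N$ for large $N$.
\end{lemma}

\begin{proof}
For (i), choose $u_0,u_1,\ldots$ in turn, with $A_{u_j}$ close to $X_j$ and with letters larger than those of $v_1,\ldots,v_m,u_0,\ldots,u_{j-1}$. Taking the $v_j$ empty shows that $\cS$ is a semigroup. On $\cS_N$ we have $\|X\|\le\prod_{i\ge N}\max(\mu(A_i),1)$, and by \CC\ this bound is finite and tends to $1$. Thus the $\cS_N$ are decreasing compact sets, and the rest of (ii) follows.
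\end{proof}

Put $\langle X,A\rangle=\re\tr(XA)$. Let $\mu^*$ be the norm dual to $\mu$ under this pairing and let $\cB$ be its unit ball, so that $\mu(A)=\max_{X\in\cB}\langle X,A\rangle$. The matrix $XA$ has at most $\rank X$ nonzero eigenvalues, each of modulus at most $\|X\|\mu(A)$. Hence
\begin{equation}\label{dual}
\mu^*(X)\le(\rank X)\,\|X\| .
\end{equation}
It follows that, for $E\in\cE$, the compact set
\[
K_E=\{REL/\rank E\ :\ L,R\in\cS\}
\]
is contained in $\cB$.

\begin{defin}
For $E\in\cE$ and $\theta\ge0$, the \emph{localization of $\mu$ at $E$ with radius $\theta$} is
\[
\mu_{E,\theta}(A)=\max\{\langle X,A\rangle\ :\ X\in\cB,\ \mu^*(X-X')\le\theta\mbox{ for some }X'\in K_E\}.
\]
\end{defin}

This function is sublinear, though in general not a norm. It is nondecreasing in $\theta$ and equals $\mu$ for $\theta\ge2$. At radius zero it does not depend on $\mu$:
\begin{equation}\label{zero}
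\mu_{E,0}(A)=\frac{1}{\rank E}\,\max_{L,R\in\cS}\re\tr(ELAR).
\end{equation}

The next lemma is the source of our estimates for $\mu_{E,\theta}$. It is in the spirit of the Bishop--Phelps--Bollob\'as theorem \cite{Bol}, but it corrects a whole trajectory, with a total error independent of its length. The decomposition at the start of the proof comes from the theory of monotone operators, where it is associated with Rockafellar's surjectivity theorem; see Simons \cite{Sims}.

\begin{lemma}\label{shadow}
Let the matrices $B_1,\ldots,B_s$, the column $x$ and the row $f$ all have norm $\|\cdot\|$ at most $1$. Suppose that $\re fB_s\cdots B_1x\ge1-\delta$, where $0<\delta\le1/4$. For $0\le t\le s$ put $x_t=B_t\cdots B_1x$ and $f_t=fB_s\cdots B_{t+1}$. Then there are columns $y_t$ and rows $g_t$ of norm $1$ such that
\[
\|y_t-x_t\|\le\sqrt{2\delta},\qquad \|g_t-f_t\|\le\sqrt{2\delta},\qquad
\sum_{t=1}^s(1-\re g_tB_ty_{t-1})\le4\delta .
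\]
\end{lemma}

\begin{proof}
The number $c=\re f_tx_t\ge1-\delta$ does not depend on $t$. Let $z_t$ minimize
\[
z\mapsto\tfrac12\|z\|^2+\tfrac12\|z-x_t\|^2-\re f_tz .
\]
By the sum rule for subdifferentials \cite[Theorem 23.8]{Roc}, there is a subgradient $h_t$ of $\frac12\|\cdot\|^2$ at $z_t$ such that $f_t-h_t$ is a subgradient at $z_t-x_t$. With $a_t=\|z_t\|$ and $b_t=\|z_t-x_t\|$, this means that
\[
\|h_t\|=a_t,\quad \re h_tz_t=a_t^2,\quad \|f_t-h_t\|=b_t,\quad \re(f_t-h_t)(z_t-x_t)=b_t^2 .
\]
Put $\alpha_t=\re f_tz_t$ and $\beta_t=\re h_tx_t$; both are at most $a_t$. Expanding the last equality gives
\begin{equation}\label{ab}
\alpha_t+\beta_t=a_t^2+b_t^2+c .
\end{equation}
Equivalently, $(1-a_t)^2+b_t^2+(a_t-\alpha_t)+(a_t-\beta_t)=1-c$. The four terms on the left are nonnegative, so
\begin{equation}\label{small}
(1-a_t)^2+b_t^2\le\delta,\qquad|\alpha_t-\beta_t|\le\delta .
\end{equation}
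In particular $a_t\ge1/2$. The unit vectors $y_t=z_t/a_t$ and $g_t=h_t/a_t$ lie within $|1-a_t|+b_t\le\sqrt{2\delta}$ of $x_t$ and $f_t$, respectively.

Since $f_tB_t=f_{t-1}$ and $B_tx_{t-1}=x_t$, we have
\[
\alpha_{t-1}+\beta_t-c-\re h_tB_tz_{t-1}=\re(f_t-h_t)B_t(z_{t-1}-x_{t-1})\le b_tb_{t-1}.
\]
Together with \eqref{ab}, this gives
\begin{align*}
a_ta_{t-1}(1-\re g_tB_ty_{t-1})
&\le a_ta_{t-1}+b_tb_{t-1}+c-\alpha_{t-1}-\beta_t\\
&\le\tfrac12(\alpha_t+\beta_t)+\tfrac12(\alpha_{t-1}+\beta_{t-1})-\alpha_{t-1}-\beta_t\\
&=\tfrac12(\alpha_t-\beta_t)-\tfrac12(\alpha_{t-1}-\beta_{t-1}).
\end{align*}
The right sides telescope, and by \eqref{small} their sum is at most $\delta$. The left sides are nonnegative and $a_ta_{t-1}\ge1/4$, which proves the lemma.
\end{proof}

\section{Convergence of General Products}

Let $A_1,A_2,\ldots$ satisfy \CC\ for $\mu$. We allow the radius to depend on the idempotent, so that $\theta$ is now a function from $\cE$ to $[0,\infty)$. A number stands for a constant function.

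\begin{description}
\item[\fbox{Condition (D$_\theta$)}] For every linked family $E_1,\ldots,E_m$,
\begin{equation}\label{series}
\sum_{i=1}^\infty\Bigl(1-\max_{1\le l\le m}\mu_{E_l,\theta(E_l)}(A_i)\Bigr)=+\infty .
\end{equation}
\end{description}

By \CC, the negative terms in \eqref{series} have a finite sum, so the series either converges absolutely or diverges to $+\infty$. The family consisting of $I$ alone is linked, and therefore \Dt{2} is equivalent to \DD. Decreasing $\theta$ can only weaken the condition.

\begin{remark}\label{normal}
Let $A_i'=A_i/\max(\mu(A_i),1)$. By \CC, $A'_w=c_wA_w$, where the numbers $c_w\le1$ are bounded away from $0$ and tend to $1$ as the least letter of $w$ grows. Passing to $(A_i')$ therefore affects neither $\cS$, nor the linked families, nor the convergence of general products to $0$. Also $\sum_i\mu(A_i-A_i')<\infty$, so it does not affect the divergence of $\sum_i(1-\max_{X\in K}\langle X,A_i\rangle)$ for any nonempty compact $K\subseteq\cB$. In the proofs we may thus assume that $\mu(A_i)\le1$ for all $i$.
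\end{remark}

We need two propositions. The first bounds the contribution to \eqref{series} of a word whose product is close to an idempotent.

\begin{prop}\label{local}
Suppose that $\mu(A_i)\le1$ for all $i$. For each number $\theta>0$ there are $\delta>0$ and $N$ with the following property. If $E\in\cE$, if the letters of $w$ are at least $N$, and if $\|A_w-E\|\le\delta$, then
\[
\sum_{i\in w}(1-\mu_{E,\theta}(A_i))\le1 .
\]
\end{prop}

\begin{proof}
Choose $0<\delta\le1/4$ with $\sqrt{2\delta}+\delta\le\theta/2$. Choose $N$ so that every member of $\cS_N$ is within $\delta$ of $\cS$ in the norm $\|\cdot\|$.

Let $r=\rank E$. By Auerbach's lemma, the range of $E$ has a basis $x^1,\ldots,x^r$ of unit vectors whose coordinate functionals have norm $1$. Composing these functionals with $E$ gives rows $f^j$ such that
\[
E=\sum_{j=1}^rx^jf^j,\qquad \|f^j\|\le1,\qquad f^jEx^j=1 .
\]
Write the product $A_w$ as $B_s\cdots B_1$. As $\re f^jA_wx^j\ge1-\delta$, Lemma \ref{shadow} applies to each pair $x^j,f^j$ and yields unit vectors $y^j_t,g^j_t$. By \eqref{dual},
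\[
X_t=\frac1r\sum_{j=1}^ry^j_{t-1}g^j_t\in\cB\qquad(1\le t\le s).
\]

Fix $t$, and take $R,L\in\cS$ within $\delta$ of $B_{t-1}\cdots B_1$ and $B_s\cdots B_{t+1}$, respectively. Then $\|y^j_{t-1}-Rx^j\|\le\theta/2$ and $\|g^j_t-f^jL\|\le\theta/2$. Using \eqref{dual} again, we get $\mu^*(X_t-REL/r)\le\theta$. Hence
\[
\mu_{E,\theta}(B_t)\ge\langle X_t,B_t\rangle=\frac1r\sum_{j=1}^r\re g^j_tB_ty^j_{t-1},
\]
and so $\sum_t(1-\mu_{E,\theta}(B_t))\le4\delta\le1$.
\end{proof}

The second proposition cuts long words whose products are not small into boundedly many pieces. Finding idempotent factors by Ramsey's theorem is standard for finite semigroups; compare Simon \cite{Sim}. Here the factors are only approximately idempotent, and we must also ensure that the idempotents are linked.

\begin{prop}\label{cut}
Suppose that $\mu(A_i)\le1$ for all $i$. Let $w_1,w_2,\ldots$ be words whose lengths tend to infinity, with $\|A_{w_k}\|\ge\gamma>0$. Let $\delta(E)>0$ and $N(E)$ be given for each $E\in\cE$. Then there are a linked family $E_1,\ldots,E_m$ and a number $M$ such that infinitely many $w_k$ can be cut into at most $M$ segments, each of one of the following kinds:
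\begin{itemize}
\item[\textup{(a)}] a single letter;
\item[\textup{(b)}] a segment $u$ which, for some $l$, has all its letters at least $N(E_l)$ and satisfies $\|A_u-E_l\|<\delta(E_l)$.
\end{itemize}
\end{prop}

\begin{proof}
Distances in this proof refer to $\|\cdot\|$. For integers $q\ge1$, let $\cY_{k,q}$ be the set of matrices $Y$ such that $\|Y\|\le1$, $\|Y^2-Y\|\le2/q$, and $w_k$ has $q$ disjoint segments $u$, with all letters at least $q$, satisfying $\|A_u-Y\|\le1/q$. These sets are compact and decrease as $q$ increases.

\emph{Step 1.} We claim that there is $M_q$, independent of $k$, with the following property. If $u_1,\ldots,u_{M_q}$ are successive adjacent segments of $w_k$ with letters at least $q$, then $A_{u_a\cdots u_b}\in\cY_{k,q}$ for some $a<b$.

Partition the unit ball of matrices into finitely many sets of diameter at most $1/q$. Color each pair $a<b$ in $\{0,\ldots,M_q\}$ by the set containing $Y_{a,b}=A_{u_{a+1}\cdots u_b}$. If $M_q$ is large enough, Ramsey's theorem gives $a_0<\cdots<a_{q+1}$ all of whose pairs have the same color. Put
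\[
Y=Y_{a_0,a_2}=Y_{a_0,a_1}Y_{a_1,a_2}.
\]
Each $Y_{a_j,a_{j+1}}$ is within $1/q$ of $Y$. Hence $\|Y^2-Y\|\le2/q$ and $Y\in\cY_{k,q}$. Since $Y$ involves at least two of the $u_j$, the claim follows.

\emph{Step 2.} Deleting the letters below $q$ from $w_k$ leaves at most $q$ segments. By Step 1, $\cY_{k,q}$ is therefore nonempty for large $k$. The nonempty compact subsets of the unit ball form a compact space in the Hausdorff metric. After passing to a diagonal subsequence, we may assume that $\cY_{k,q}\to\cY_q$ as $k\to\infty$, for every $q$. The sets $\cY_q$ decrease, so $\cY=\bigcap_q\cY_q$ is compact and nonempty. For $E\in\cY$ and any $q$:
\begin{itemize}
\item[$(*)$] for all large $k$, the word $w_k$ has $q$ disjoint segments with letters at least $q$ and with products within $2/q$ of $E$.
\end{itemize}
It follows that $E\in\cS$. Also $E^2=E$, and $E\ne0$ because the product of any segment of $w_k$ has norm at least $\gamma$. Thus $\cY\subseteq\cE$. Choose $E_1,\ldots,E_m\in\cY$ such that the open balls with centers $E_l$ and radii $\delta(E_l)$ cover $\cY$. Let $\Omega$ be the union of these balls.

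\emph{Step 3.} We show that $E_1,\ldots,E_m$, suitably numbered, are linked. Take $q\ge m$ with $2m/q<\gamma$, and take $k$ so large that $(*)$ supplies a collection of $q$ segments for each $E_l$. Among all these segments select one that ends first, and discard the rest of its collection. Any segment meeting the selected one contains its last letter, so there is at most one such segment in each other collection. Discard these too, and repeat. Since $q\geq m$, we obtain $m$ disjoint segments, one for each $E_l$.

Number the $E_l$ in the order of these segments. In $A_{w_k}$, replace the product of each selected segment by the corresponding $E_l$. This changes $A_{w_k}$ by at most $2m/q<\gamma$. The result is nonzero, which gives \eqref{link}.

\emph{Step 4.} Now fix $q\ge\max_lN(E_l)$ with $\cY_q\subseteq\Omega$. For large $k$ we have $\cY_{k,q}\subseteq\Omega$. Consider a segment left by deleting the letters below $q$ from $w_k$. Cut it into as few pieces as possible, each of which is a single letter or has its product in $\Omega$. There are fewer than $M_q$ pieces, since otherwise Step 1 would let us merge two or more of them. Counting the deleted letters as well, we may take $M=qM_q$.
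\end{proof}

We come to the main result.

\begin{theorem}\label{main}
Let $\mu$ be a matrix norm on $\F^{n,n}$ and let $A_1,A_2,\ldots$ satisfy \CC\ for $\mu$.
\begin{itemize}
\item[\textup{(i)}] If \Dt{\theta} holds for some $\theta:\cE\to(0,\infty)$, then all general products converge to $0$.
\item[\textup{(ii)}] If all general products converge to $0$, then \Dt{0} holds.
\end{itemize}
\end{theorem}

\begin{proof}
By Remark \ref{normal} we assume that $\mu(A_i)\le1$. The terms of \eqref{series}, which we denote by $d_i$, then lie in $[0,2]$.

(i) Suppose that the conclusion fails, and take $N$ and $w_k$ from Lemma \ref{words}. For $E\in\cE$, let $\delta(E)$ and $N(E)$ be given by Proposition \ref{local} for the radius $\theta(E)$. Proposition \ref{cut} yields a linked family and a number $M$. For this family, the sum of the $d_i$ is at most $2$ over a segment of kind (a) and at most $1$ over a segment of kind (b). So for infinitely many $k$,
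\[
\sum_{i=N}^{N+k}d_i\le\sum_{i\in w_k}d_i\le2M .
\]
This contradicts \Dt{\theta}.

(ii) Suppose that $\sum_id_i<\infty$ for $\theta=0$ and a linked family $E_1,\ldots,E_m$. Let $Z\ne0$ be the product in \eqref{link}. For a matrix $T=E_lTE_l$, let $\Delta_l(T)$ be the modulus of the determinant of $T$ on the range of $E_l$.

By \eqref{zero}, for each $i$ there are $l=l(i)$ and $L_i,R_i\in\cS$ such that
\[
Y_i=E_lL_iA_iR_iE_l\qquad\mbox{satisfies}\qquad\re\tr Y_i=(1-d_i)\rank E_l .
\]
The eigenvalues $\lambda_j$ of $Y_i$ on the range of $E_l$ have modulus at most $1$. Therefore
\[
1\geq\Delta_l(Y_i)\ge1-\sum_j(1-|\lambda_j|)\ge1-\sum_j(1-\re\lambda_j)\ge1-nd_i .
\]
Let $T_l(N,M)$ be the product, in increasing order of $i$, of the $Y_i$ with $N\le i\le M$ and $l(i)=l$. An empty product here means $E_l$. Then $T_l(N,M)\in\cS_N$ by Lemma \ref{semi}, and
\[
\Delta_l(T_l(N,M))\ge1-n\sum_{i\ge N}d_i .
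\]
For each $N$, let $M\to\infty$ along a subsequence on which all $m$ of these matrices converge. Then let $N\to\infty$ along a subsequence on which their limits converge. We obtain matrices $T_l=E_lT_lE_l\in\cS$ with $\Delta_l(T_l)=1$.

There is $G_l\in\cS$ with $T_lG_l=E_l$. To see this, use compactness to choose positive exponents with $k_{j+1}\ge k_j+2$ such that $T_l^{k_j}$ tends to a limit $T$, and let $G_l$ be an accumulation point of $T_l^{k_{j+1}-k_j-1}$. Then $TT_lG_l=T$. Since $\Delta_l(T)=1$, the matrix $T$ is invertible on the range of $E_l$, and $T_lG_l=E_l$ follows.

Consequently the matrices
\[
Z(N,M)=T_1(N,M)G_1A_{v_1}\,T_2(N,M)G_2\cdots A_{v_{m-1}}\,T_m(N,M)G_m
\]
have the iterated limit $Z$ along our subsequences. We can thus fix $N$, larger than all letters of the $v_l$, such that $\|Z(N,M)\|>\|Z\|/2$ for infinitely many $M$. Each $Z(N,M)$ is a product of members of $\cS$ and of terms $A_i$ with distinct indices, among which are $N,\ldots,M$. By Lemma \ref{semi}(i), for each such $M$ some word $w$ containing $N,\ldots,M$ has $\|A_w\|>\|Z\|/2$. By Lemma \ref{words}, not all general products converge to $0$.
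\end{proof}

The case $\theta=2$ of part (i) is \cite[Theorem 3.2]{NS}. As in \cite[Corollary 3.3]{NS}, the theorem may be applied to the restrictions of the $A_i$ to a common invariant subspace $H$, with a partial norm as $\mu$. It then concerns convergence to $0$ on $H$.

\section{Polyhedral Norms}

In this section $\F=\R$. A norm is \emph{polyhedral} if its unit ball is a polytope. The operator norm induced by a polyhedral vector norm is polyhedral, since it is the maximum of $fAx$ over the vertices $x$ of the unit ball and the vertices $f$ of the dual ball. If $\mu$ is polyhedral, then $\cB$ is a polytope.

\begin{lemma}\label{poly}
Let $\mu$ be polyhedral and let $K\subseteq\cB$ be nonempty and compact. There are a finite set $K'\subseteq K$ and a number $\theta>0$ with the following property. For every $X\in\cB$ at $\mu^*$--distance at most $\theta$ from $K$, there is $X'\in K'$ such that
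\[
1-\langle X',A\rangle\le2\,(1-\langle X,A\rangle)\qquad\mbox{whenever }\mu(A)\le1 .
\]
\end{lemma}

\begin{proof}
Each $X'\in K$ has an open neighborhood in which $X\in\cB$ implies $2X-X'\in\cB$. Indeed, of the finitely many linear inequalities defining $\cB$, those that are equalities at $X'$ hold at $2X-X'$ by linearity, and the others hold by continuity. Finitely many of these neighborhoods cover $K$, and they also cover the closed $\theta$--neighborhood of $K$ for some $\theta>0$. Let $K'$ consist of the corresponding points $X'$. The required inequality is $\langle2X-X',A\rangle\le1$.
\end{proof}

\begin{theorem}\label{exact}
Let $A_1,A_2,\ldots$ satisfy \CC\ for a polyhedral matrix norm $\mu$ on $\R^{n,n}$. The following are equivalent:
\begin{itemize}
\item[\textup{(i)}] All general products converge to $0$.
\item[\textup{(ii)}] Condition \Dt{0} holds; that is, for every linked family $E_1,\ldots,E_m$,
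\[
\sum_{i=1}^\infty\Bigl(1-\max_{1\le l\le m}\ \max_{L,R\in\cS}\frac{\tr(E_lLA_iR)}{\rank E_l}\Bigr)=+\infty .
\]
\item[\textup{(iii)}] Condition \Dt{\theta} holds for some $\theta:\cE\to(0,\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{main} gives (iii) $\Rightarrow$ (i) $\Rightarrow$ (ii). For (ii) $\Rightarrow$ (iii), assume that $\mu(A_i)\le1$ and take $\theta(E)$ from Lemma \ref{poly} with $K=K_E$. Then $1-\mu_{E,0}(A_i)\le2(1-\mu_{E,\theta(E)}(A_i))$ for all $E$ and $i$.
\end{proof}

The following example shows that \DD\ has been strictly weakened, and it explains the role of linked families.

\begin{example}
Let $A_1\in\R^{2,2}$ be arbitrary. For $i\ge2$, let $A_i={\rm diag}(1-1/i,1)$ if $i$ is even and $A_i={\rm diag}(1,1-1/i)$ if $i$ is odd. These matrices have the eigenvalue $1$, so \DD\ fails for every matrix norm. Condition \CC\ holds for the $\ell_1$ operator norm.

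Here $\cS=\{{\rm diag}(s,t):0\le s,t\le1\}$, and $\cE$ consists of $E={\rm diag}(1,0)$, $E'={\rm diag}(0,1)$ and $I$. For $i\geq2$, the corresponding values of \eqref{zero} are the two diagonal entries of $A_i$ and their mean. The series in (ii) therefore converges exactly for the families containing both $E$ and $E'$. A linked family of this kind exists if and only if $A_1$ is not diagonal. Thus all general products converge to $0$ if and only if $A_1$ is diagonal.
\end{example}

We give two cases in which one series decides the matter. Put
\[
\tau(A)=\max\{\tr(XA)/r\ :\ 1\le r\le n,\ X\in\cS,\ \rank X\le r\},
\]
where $r$ is an integer. If $\rho$ denotes the spectral radius, then
\[
\tau(A)\le\max_{X\in\cS}\rho(XA)\le\mu(A).
\]
So the first part of the next corollary allows us, for polyhedral norms, to replace $\mu(A_i)$ in \DD\ by $\max_{X\in\cS}\rho(XA_i)$.

\begin{cor}\label{trace}
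Let $A_1,A_2,\ldots$ satisfy \CC\ for a polyhedral matrix norm on $\R^{n,n}$. If $\sum_i(1-\tau(A_i))=+\infty$, then all general products converge to $0$. The converse holds if the members of $\cS$ have no common invariant subspace other than $\{0\}$ and $\R^n$. In particular, it holds if the accumulation points of $(A_i)$ have no such subspace.
\end{cor}

\begin{proof}
The matrices $X/r$ in the definition of $\tau$ form a compact set $K\subseteq\cB$ that contains every $K_E$. Hence divergence of the series implies \Dt{0}.

For the converse, assume that $\mu(A_i)\le1$ and that the series converges. By Lemma \ref{poly} there are $X_1/r_1,\ldots,X_m/r_m\in K$ and indices $l(i)$ such that
\[
\sum_i\bigl(1-\tr(X_{l(i)}A_i)/r_{l(i)}\bigr)<\infty .
\]
After changing finitely many $l(i)$ and shortening the list, we may suppose that each $l$ is used infinitely often. For each $l$, some accumulation point $A$ of the sequence then satisfies $\tr(X_lA)=r_l$. The matrix $E_l=X_lA\in\cS$ has rank at most $r_l$, norm at most $1$ and trace $r_l$. So it has the eigenvalue $1$ with multiplicity $r_l$, and this eigenvalue is semisimple because the powers of $E_l$ are bounded. Thus $E_l$ is an idempotent of rank $r_l$ with the same range as $X_l$. It follows that $X_l/r_l=E_lX_l/r_l\in K_{E_l}$, and \eqref{series} converges for $E_1,\ldots,E_m$ and $\theta=0$.

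It remains to link these idempotents. If $Z\ne0$, the ranges of the matrices $XZ$, $X\in\cS$, span a nonzero invariant subspace, which must be $\R^n$. Hence for each $l$ there is $X\in\cS$ with $E_lXZ\ne0$. By induction, $E_1Z_1E_2\cdots Z_{m-1}E_m\ne0$ for some $Z_l\in\cS$. Approximating the $Z_l$ by products over disjoint words gives \eqref{link}. So \Dt{0} fails.
\end{proof}

In the second case the tail semigroup disappears from the statement. No rate of convergence is assumed.

\begin{cor}\label{limit}
Let $A_1,A_2,\ldots$ satisfy \CC\ for a polyhedral matrix norm on $\R^{n,n}$. Suppose that $A_i\to A$ and $A^k\to xf$, where $x$ is a column, $f$ is a row and $fx=1$. Then all general products converge to $0$ if and only if $\sum_i(1-fA_ix)=+\infty$.
\end{cor}

\begin{proof}
Let $E=xf$, which lies in $\cE$. A matrix $X\in\cS$ is a limit of products over words whose letters tend to infinity. If their lengths have a bounded subsequence, then $X$ is a power of $A$. Otherwise $X\in A^k\cS A^k$ for every $k$, so $X\in E\cS E$ and $X=\lambda E$ with $|\lambda|\le1$. Hence $\cE=\{I,E\}$ and $E\in K_E\subseteq\{\lambda E:|\lambda|\le1\}$. As $fA_ix\to1$, we get $\mu_{E,0}(A_i)=fA_ix$ for large $i$.

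If $n=1$, then $E=I$. If $n\ge2$, then $|\det A|<1$, so $\tr(XA)<n$ for all $X\in\cS$. In this case $\mu_{I,0}(A)<1$, and $\mu_{I,0}(A_i)<fA_ix$ for large $i$. In both cases \Dt{0} reduces to the stated condition.
\end{proof}

Among real operator norms, Theorem \ref{exact} holds only for the polyhedral ones.

\begin{theorem}\label{only}
Let $\mu$ be induced by a norm $\|\cdot\|$ on $\R^n$ that is not polyhedral. Then there is a sequence with $\mu(A_i)=1$ for all $i$ that satisfies statement \textup{(ii)} of Theorem \ref{exact} but not \textup{(i)}. There is another that satisfies \textup{(i)} but not \textup{(iii)}.
\end{theorem}

\begin{proof}
Here $n\ge2$. The exposed points of the unit ball are dense among its extreme points \cite[Theorem 18.6]{Roc}, so there are infinitely many of them. Choose distinct exposed points $x_j$, and rows $f_j$ of norm $1$ such that $x_j$ is the only point of the ball at which $f_j$ equals $1$. Passing to a subsequence, we may assume that
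\[
x_j\to x,\qquad f_j\to f,\qquad x_j\ne\pm x,\qquad\|x_{j+1}-x_j\|\le2^{-j}.
\]
Then $fx=1$ and $|f_jx|<1$. Put $E=xf$, and choose integers $N_j\ge(1-|f_jx|)^{-1}$.

The first sequence lists $x_jf_j$ exactly $N_j$ times, for $j=1,2,\ldots$. Since $f_{j+1}x_j\ge1-2^{-j}$, the products $A_r\cdots A_1$ do not converge to $0$. Every member of $\cS$ is $I$ or $\lambda E$ with $|\lambda|\le1$, so $\cE=\{I,E\}$. By \eqref{zero}, $\mu_{E,0}(x_jf_j)\le|f_jx|$ and $\mu_{I,0}(x_jf_j)\le1/n$. For any family, the $N_j$ copies of $x_jf_j$ thus contribute at least $1/2$ to \eqref{series}, and \Dt{0} holds.

The second sequence lists $xf_j$ exactly $N_j$ times. The norm of a product is the product of the numbers $|f_jx|$ over all its factors but the last. Since $\sum_jN_j(1-|f_jx|)=\infty$, all general products converge to $0$. On the other hand $E\in\cE$, the matrices $x_jf\in\cB$ tend to $E$, and $\langle x_jf,xf_j\rangle=1$. So for every $\theta>0$ we have $\mu_{E,\theta}(A_i)=1$ for large $i$, and (iii) fails.
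\end{proof}

\section{Applications to Weak Ergodicity}

Following \cite{NS}, we take stochastic matrices to be column stochastic, so that the entry $P(j,k)$ is the probability of a step from $k$ to $j$. Let $n\ge2$, $e=(1,\ldots,1)^T$ and $H=\{x\in\R^n:e^Tx=0\}$. All general products from stochastic matrices $P_1,P_2,\ldots$ are \emph{weakly ergodic} if they all converge to $0$ on $H$.

Let $\cP$ be the tail semigroup of $(P_i)$; it consists of stochastic matrices. An idempotent $E\in\cP$ of rank $r$ has $r$ recurrent classes, and
\[
E=\sum_{a=1}^ru_ah_a .
\]
Here the column $u_a$ is the stationary distribution of the $a$th class, and the row $h_a$ lists the probabilities of absorption in that class. For $L,R\in\cP$ put
\[
U_a=\{k:(Ru_a)_k>0\},\qquad V_a=\{j:(h_aL)_j=1\}.
\]
We call $\pi=(U_a,V_a)_{a=1}^r$ a \emph{pattern} of $E$. There are only finitely many patterns. The \emph{flow} of a stochastic matrix $P$ out of $\pi$ is
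\[
\phi_\pi(P)=\sum_{a=1}^r\ \sum_{k\in U_a}\ \sum_{j\notin V_a}P(j,k).
\]

\begin{theorem}\label{flow}
Let $P_1,P_2,\ldots$ be $n\times n$ stochastic matrices. All general products are weakly ergodic if and only if the following holds. Whenever $E_1,\ldots,E_m$ are idempotents in $\cP$ such that $E_1P_{v_1}E_2\cdots P_{v_{m-1}}E_m$ has rank at least $2$ for some disjoint words $v_l$, we have
\[
\sum_{i=1}^\infty\min_\pi\phi_\pi(P_i)=\infty ,
\]
where $\pi$ ranges over the patterns of $E_1,\ldots,E_m$.
\end{theorem}

\begin{proof}
Let $A_i=P_i|_H$, and let $\mu$ be the operator norm induced by the $\ell_1$ norm on $H$. It is polyhedral and $\mu(A_i)\le1$, so Theorem \ref{exact} applies.

By compactness, $\cS=\{X|_H:X\in\cP\}$. Every idempotent $X|_H$ of $\cS$ is the restriction of an idempotent of $\cP$, because the closure of the positive powers of $X$ contains an idempotent. A stochastic matrix vanishes on $H$ exactly when it has rank $1$. So the linked families are the restrictions of the families in the statement.

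For stochastic $X$ we have $\tr(X|_H)=\tr X-1$. If $E\in\cP$ is an idempotent of rank $r\ge2$, then $E|_H$ has rank $r-1$. For $L,R\in\cP$ and stochastic $P$,
\begin{equation}\label{id}
(r-1)-\tr(RELP|_H)=r-\tr(RELP)=\sum_{a=1}^r(e^T-h_aL)\,P\,(Ru_a).
\end{equation}
In the $a$th term on the right, the coefficient of $P(j,k)$ lies in $[0,1]$, and it is positive exactly when $k\in U_a$ and $j\notin V_a$. Thus \eqref{id} lies between $c\,\phi_\pi(P)$ and $\phi_\pi(P)$, where $\pi$ is the pattern given by $L,R$ and $c>0$ depends only on $E,L,R$.

By Lemma \ref{poly}, the minimum of \eqref{id} over $L,R$ increases by a factor of at most $2$ when $(L,R)$ is confined to a suitable finite set independent of $P$. Hence $1-\mu_{E|_H,0}(A_i)$ lies between two fixed positive multiples of the least flow of $P_i$ out of a pattern of $E$. The stated condition is therefore equivalent to \Dt{0}.
\end{proof}

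The condition resembles the absolute infinite flow property of \cite{TN}, which concerns one fixed order of the factors. Theorem \ref{flow} needs no assumption of double stochasticity or of positivity. Being exact, it covers every sequence to which the sufficient conditions of \cite[Section 4]{NS} apply. Here is a case in which it is explicit.

\begin{cor}
Let the stochastic matrices $P_i$ converge to a matrix $P$ with exactly two recurrent classes $U_1,U_2$, both aperiodic. Let $V_a$ be the set of states from which, under $P$, no recurrent class other than $U_a$ can be reached. Put $\pi=(U_a,V_a)_{a=1,2}$. Then all general products are weakly ergodic if and only if $\sum_i\phi_\pi(P_i)=\infty$.
\end{cor}

\begin{proof}
The powers of $P$ tend to an idempotent $E$ of rank $2$, and $E|_H$ has rank $1$. Apply Corollary \ref{limit} on $H$, and use \eqref{id} with $L=R=I$.
\end{proof}

For products with repetitions from a finite set of stochastic matrices, ergodicity can be decided by a finite computation; see \cite{CHJ} and the account of Paz's work given there. We end by showing that no such test exists in our setting.

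A probabilistic automaton consists of rational stochastic matrices $M_1,\ldots,M_s$, an initial state $q_0$ and a set of accepting states. The acceptance probability of a finite product of the $M_l$, with repetitions allowed, is the probability that it carries $q_0$ to an accepting state. The \emph{value} of the automaton is the supremum of these probabilities. Gimbert and Oualhadj \cite{GO} proved that it is undecidable whether the value is $1$.

\begin{theorem}
There is no algorithm that, given rational stochastic matrices $M_1,\ldots,M_s,Q,Q'$ of an arbitrary common size, decides whether all general products from
\[
M_1,\ldots,M_s,\ Q_1,\ M_1,\ldots,M_s,\ Q_2,\ \ldots,\qquad Q_j=(1-1/j)Q+(1/j)Q',
\]
are weakly ergodic.
\end{theorem}

\begin{proof}
Take an automaton of value $v$, and add two states $a$ and $z$ that are absorbing for every $M_l$. Let $Q$ send $a$ and the accepting states to $a$, and let $Q'$ send them to $q_0$. Let both send all other states to $z$. Since $z$ is absorbing for every factor, weak ergodicity means that the probability of avoiding $z$ tends to $0$ from every state.

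Given that the chain is not at $z$ just after $Q_j$ acts, it is at $q_0$ with probability $1/j$ and at $a$ otherwise. It then avoids $z$ at the next factor of the form $Q_k$ with probability $1-(1-\alpha)/j$, where $\alpha$ is the acceptance probability of the product in between.

If $v<1$, the probability of avoiding $z$ is at most $\prod(1-(1-v)/j)$, taken over all $Q_j$ in the product except the last to act. This tends to $0$ along every sequence of general products.

If $v=1$, start at $a$ and let $Q_1,\ldots,Q_k$ act in this order. Between $Q_j$ and $Q_{j+1}$ insert a product with $\alpha\ge1-2^{-j}$. Distinct terms of the sequence can be used for this, since each $M_l$ occurs infinitely often. Any finite number of further copies of the $M_l$ may act before $Q_1$, where they have no effect. The probability of avoiding $z$ is at least $\prod_{j\ge1}(1-2^{-j})>0$. By Lemma \ref{words}, applied on $H$, not all general products are weakly ergodic.

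An algorithm as in the statement would therefore decide whether $v=1$.
\end{proof}

\end{document}
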